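# The Exponent Is Five: Nonconvex–Concave Minimax Optimization with Both Players in the ℓ∞ or Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min_x\max_{y\in\mathcal Y}f(x,y)$, where $f$ is $\ell$-smooth and concave in $y$, the set $\mathcal Y$ has diameter $D$, the initial gap is $\Delta$, and gradients are exact. Both players use the $\ell_\infty$ norm (associated with Adam), or both use the spectral norm (associated with Muon). For small $\varepsilon$, finding an $\varepsilon$-stationary point of the max function takes $\ell^4D^3\Delta/\varepsilon^5$ queries in the worst case, up to factors polylogarithmic in $1/\varepsilon$ and the dimensions. The lower bound holds for all randomized algorithms, in dimension polynomial in $1/\varepsilon$. In $\ell_\infty$ the rate is attained by an explicit coordinate-wise adaptive method. In the spectral norm the upper bound counts queries only.

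The algorithms are written for $\ell=1$. Arithmetic on vectors is coordinate-wise, and $\|v\|_c^2=\sum_jc_jv_j^2$.

**Algorithm 1** Anchored Ascent

**Require:** point $x$, anchor $y_{\rm reg}$, weights $c>0$, radius $r$

1. $y\leftarrow y_{\rm reg}$
2. $z\leftarrow\arg\max_{v\in\mathcal Y}\{\langle\nabla_yf(x,y),v\rangle-\frac12\|v-y_{\rm reg}\|_c^2\}$
3. $\Gamma\leftarrow\langle\nabla_yf(x,y),z-y\rangle-\frac12\|z-y_{\rm reg}\|_c^2+\frac12\|y-y_{\rm reg}\|_c^2$
4. **if** $\Gamma\le r^2$, **return** $(y,z)$
5. $y\leftarrow y+\min\{1,\Gamma/D^2\}(z-y)$ and go to line 2

**Algorithm 2** Coordinate-wise Adaptive Descent–Ascent

**Require:** radius $r$, rounds $T$, stages $K$, center $o_0=0$

**for** $\kappa=0,\dots,K-1$ **do**

1. $x_0\leftarrow0$; pick $y_0=z_0\in\mathcal Y$; $g_{-1},g_0\leftarrow\nabla_xf(o_\kappa,y_0)$; $b_1\leftarrow\frac1d\mathbf 1$; $c_1\leftarrow\frac{r^2}{nD^2}\mathbf 1$
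2. **for** $t=1,\dots,T$ **do**
   - $x_t\leftarrow\Pi_{[-r,r]^d}\big(x_{t-1}-(2g_{t-1}-g_{t-2})/b_t\big)$
   - $(y_t,z_t)\leftarrow$ Algorithm 1 with input $(o_\kappa+x_t,\ z_{t-1},\ c_t,\ r)$
   - $g_t\leftarrow\nabla_xf(o_\kappa,y_t)$ and $e_t\leftarrow(y_t-z_{t-1})^2+(y_t-z_t)^2$
   - $b_{t+1}\leftarrow b_t\big(1+\frac{(x_t-x_{t-1})^2}{8r^2}\big)$ and $c_{t+1}\leftarrow c_t\big(1+\frac{e_t}{2D^2}\big)$
3. $o_{\kappa+1}\leftarrow o_\kappa+\frac1T\sum_{t=1}^Tx_t$

**return** a uniformly random element of $o_0,\dots,o_{K-1}$

Equip $\mathbb R^d$ and $\mathbb R^n$ with norms, both written $\|\cdot\|$, with dual norms $\|\cdot\|_*$. Let $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. By Danskin's theorem, $\partial\Phi(x)$ is the convex hull of $\nabla_xf(x,y)$ over the maximizers $y$.

**Assumption 0.1.** The set $\mathcal Y\subset\mathbb R^n$ and the function $f:\mathbb R^d\times\mathcal Y\to\mathbb R$ have these properties.

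1. $\mathcal Y$ is compact and convex, with diameter at most $D$.
2. Each $f(x,\cdot)$ is concave.
3. Between $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\ell(\|x-x'\|+\|y-y'\|)$ in its dual norm.
4. $\Phi(0)-\inf\Phi\le\Delta$.

**Definition 0.2** (Oracle)**.** An algorithm knows the norms, $\mathcal Y$ and $\ell,D,\Delta,\varepsilon$. A query $(x,y)\in\mathbb R^d\times\mathcal Y$ returns $f(x,y)$ and $\nabla f(x,y)$. The queries and the output may depend arbitrarily on earlier answers and on a random seed.

**Definition 0.3** ($\varepsilon$-Stationary Point)**.** We call $x$ $\varepsilon$-stationary if some $\hat x$ with $\|\hat x-x\|\le\varepsilon/\ell$ has a subgradient $\xi\in\partial\Phi(\hat x)$ with $\|\xi\|_*\le\varepsilon$.

In Euclidean space this is equivalent, up to constants, to the usual Moreau envelope criterion. Put $\Lambda=\log(2+dn\ell D/\varepsilon)$.

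**Theorem 0.4** (Main)**.** *Let both norms be $\ell_\infty$.*

*(a) Under Assumption 0.1, let $\varepsilon\le\min\{\ell D,\sqrt{\ell\Delta}\}$. With suitable $r,T,K$, Algorithm 2 applied to $f/\ell$ returns an $\varepsilon$-stationary point with probability at least $2/3$, using*
$$\mathcal O\left(\frac{\ell^4D^3\Delta}{\varepsilon^5}\,\Lambda^8\right)\quad\text{queries.}$$

*(b) Fix $\ell,D,\Delta>0$. For every sufficiently small $\varepsilon$ there are $d,n\le\varepsilon^{-\mathcal O(1)}$ and a cube $\mathcal Y$ with the following property. For an absolute constant $c>0$, every randomized algorithm that makes at most*
$$\frac{c\,\ell^4D^3\Delta}{\varepsilon^5\log^{13}(1/\varepsilon)}\quad\text{queries}$$
*fails to return an $\varepsilon$-stationary point with probability at least $0.9$ on some $f$ satisfying Assumption 0.1. The same holds when both norms are spectral norms and $\mathcal Y$ is a spectral ball.*

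**Theorem 0.5** (Other Norms)**.** *Let the primal norm be $\ell_p$ or Schatten-$p$, and the norm on $y$ be $\ell_q$ or Schatten-$q$, with $p,q\in[1,\infty]$. Put $\bar q=\max\{q,2\}$. Under Assumption 0.1 and for $\varepsilon\le\min\{\ell D,\sqrt{\ell\Delta}\}$, some algorithm with unrestricted computation returns an $\varepsilon$-stationary point with probability at least $2/3$, using*
$$\mathcal O\left(\frac{\ell\Delta}{\varepsilon^2}\Big(\frac{\ell D}{\varepsilon}\Big)^{3/(1+2/\bar q)}\Lambda^8\right)\quad\text{queries.}$$
*For two spectral norms this matches Theorem 0.4(b) up to logarithms.*

**Discussion.** Our starting point is the nonconvex–concave analysis of ALSO [1]. It combines a scalar Adam step with an anchored ascent step and, with the anchor switched off, recovers the Euclidean guarantee of two-timescale SGDA [2]. The advantage of Adam, however, is usually explained through $\ell_\infty$ geometry [3]. We ask what a minimax problem costs in that geometry.

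The Euclidean exact-gradient complexity is of order $\varepsilon^{-3}$ [4, 5, 6], with lower bounds for zero-respecting [5] and deterministic [6] methods. Converting the upper bound to $\ell_\infty$ loses a factor $d^{3/2}n^{1/2}$. Area convexity [7] avoids such losses for bilinear games. Muon updates for both players are analyzed under strong concavity in [8].

The Euclidean rate is a product: $\varepsilon^{-2}$ descent steps, times the cost of one concave maximization to accuracy $\varepsilon^2$. On a cube that maximization costs about $\varepsilon^{-2}$ queries [9], which suggests $\varepsilon^{-4}$. Theorem 0.4 shows that this product rule fails by a factor $1/\varepsilon$.

Theorem 0.5 also covers an $\ell_\infty$ learner facing a simplex with the $\ell_1$ norm, at rate $\tilde{\mathcal O}(\varepsilon^{-7/2})$. We claim no matching lower bound for that pair, and no result for noisy gradients.

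Several ingredients come from earlier work:

- Algorithm 2 uses optimistic steps [10], step sizes driven by iterate movement [11, 12], and the composite conditional gradient method [13].
- The connection between adaptive regret, Rademacher sums and martingale transforms appears in [14].
- The lower bound uses randomly embedded zero-chains [15], dual chains placed between primal coordinates [16, 17], and smoothed maxima with offsets [9].

The steps specific to this paper are the nonlinear stability estimate of Lemma 0.7 and the locks of Definition 0.13.

For the upper bounds we divide $f$, $\Delta$ and $\varepsilon$ by $\ell$, so that $\ell=1$. Throughout, $C$ and $\lesssim$ hide absolute constants, and $\epsilon_t$ are independent uniform signs.

**Lemma 0.6** (The primal gradient is almost affine in $y$)**.** *Let $\bar y=\sum_i\lambda_iy_i$ be a convex combination, and let $J(x)=f(x,\bar y)-\sum_i\lambda_if(x,y_i)$. Then*
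$$\Big\|\nabla_xf(x,\bar y)-\sum_i\lambda_i\nabla_xf(x,y_i)\Big\|_*\le2\sqrt{J(x)}.$$
*In particular, every element of $\partial\Phi(x)$ equals $\nabla_xf(x,y)$ for a single maximizer $y$.*

*Proof.* The function $J$ is nonnegative and $2$-smooth, so $0\le J(x)+\langle\nabla J(x),h\rangle+\|h\|^2$ for every $h$. Minimize over $h$. If all $y_i$ are maximizers, then so is $\bar y$, and $J(x)=0$. □

**Lemma 0.7** (One stage)**.** *In any pair of norms, let $T\ge3$, $\|x_t\|\le r$ and $y_0,\dots,y_T\in\mathcal Y$. Put $g_t=\nabla_xf(0,y_t)$, $g_{-1}=g_0$, $h_t=2g_{t-1}-g_{t-2}$ and $\bar x=\frac1T\sum_{t=1}^Tx_t$. Define*
$$\mathrm{Reg}_x(u)=\sum_{t=1}^T\langle h_t,x_t-u\rangle,\qquad \mathrm{Reg}_y(v)=\sum_{t=1}^T[f(x_t,v)-f(x_t,y_t)],$$
$$R_x^2=\mathbb E\Big\|\sum_{t=2}^{T-1}\epsilon_t(x_t-x_{t+1})\Big\|^2,\qquad R_y^2=\mathbb E\Big\|\sum_{t=2}^{T-1}\epsilon_t(y_t-y_{t-1})\Big\|^2.$$
*Then for all $\|u\|\le r$ and $v\in\mathcal Y$,*
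$$f(\bar x,v)-\Phi(u)\le4r^2+\frac{4rD}T+9R_x^2+\frac{R_y^2}{T^2}+\frac{\mathrm{Reg}_x(u)+\mathrm{Reg}_y(v)}T.\tag{1}$$

*Proof.* Let $\bar y=\frac1T\sum_{t=1}^Ty_t$ and $J=f(0,\bar y)-\frac1T\sum_{t=1}^Tf(0,y_t)$. Linearizing in $x$ at $0$ and using Lemma 0.6 gives
$$\frac1T\sum_tf(x_t,v)\ge f(\bar x,v)-r^2,$$
$$\frac1T\sum_tf(x_t,y_t)\le\Phi(u)+r^2-J+2r\sqrt J+\frac1T\sum_t\langle g_t,x_t-u\rangle.$$
Put $\delta_t=g_t-g_{t-1}$. Then $\|\delta_t\|_*\le D$ and $g_t-h_t=\delta_t-\delta_{t-1}$. Summation by parts gives
$$\sum_t\langle g_t,x_t-u\rangle\le\mathrm{Reg}_x(u)+4rD+\sum_{t=2}^{T-1}\langle\delta_t,x_t-x_{t+1}\rangle.$$
The last sum equals $\mathbb E\langle\sum\epsilon_t\delta_t,\sum\epsilon_t(x_t-x_{t+1})\rangle$.

Fix the signs. Let $(y_t^+,y_t^-)$ be $(y_t,y_{t-1})$ if $\epsilon_t=1$, and the reversed pair otherwise. Let $J_\pm$ be the Jensen gaps of $f(0,\cdot)$ on the two lists $y^\pm_2,\dots,y^\pm_{T-1}$. The function
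$$B(y)=f(0,\bar y)+\langle\nabla_yf(0,\bar y),y-\bar y\rangle-f(0,y)$$
is nonnegative, and $\sum_{t=1}^TB(y_t)=TJ$. Each $J_\pm$ is at most the average of $B$ on its list. Hence $(T-2)(J_++J_-)\le2TJ$.

Apply Lemma 0.6 to both lists, and use smoothness to compare the gradients at their two means:
$$\Big\|\sum\epsilon_t\delta_t\Big\|_*\le\Big\|\sum\epsilon_t(y_t-y_{t-1})\Big\|+4T\sqrt J.$$
By Cauchy–Schwarz, $\sum_{t=2}^{T-1}\langle\delta_t,x_t-x_{t+1}\rangle\le R_x(R_y+4T\sqrt J)$. To obtain (1), combine the displays with
$$-J+(2r+4R_x)\sqrt J\le2r^2+8R_x^2,\qquad R_xR_y/T\le R_x^2+R_y^2/T^2.\qquad\square$$

**Lemma 0.8** (From stages to stationarity)**.** *Let $A\ge1$, $r=\varepsilon/(7A)$ and $K=\lceil\Delta/(Ar^2)\rceil$. Suppose every stage satisfies*
$$\Phi(o_{\kappa+1})\le\min_{\|u\|\le r}\Phi(o_\kappa+u)+Ar^2.\tag{2}$$
*Then a uniformly random $o_\kappa$, $\kappa<K$, is $\varepsilon$-stationary with probability at least $2/3$.*

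*Proof.* By telescoping, the nonnegative numbers $\Phi(o_\kappa)-\min_{\|u\|\le r}\Phi(o_\kappa+u)$ have mean at most $2Ar^2$. With probability at least $2/3$, the selected one is at most $6Ar^2$. In that case a minimizer of $\Phi(o_\kappa+u)+7Ar\|u\|$ over $\|u\|\le r$ is interior. At that point $\Phi$ has a subgradient of norm at most $7Ar=\varepsilon$. □

**Lemma 0.9** (Anchored ascent)**.** *For $r\le D$, Algorithm 1 stops after $\mathcal O(D^2/r^2)$ queries. For every $v\in\mathcal Y$ its output satisfies*
$$f(x,v)-f(x,y)\le2r^2+\tfrac12\big(\|v-y_{\rm reg}\|_c^2-\|v-z\|_c^2-\|y-y_{\rm reg}\|_c^2-\|y-z\|_c^2\big).$$

*Proof.* Concavity of $f(x,\cdot)$ and strong concavity of the problem in line 2 give
$$f(x,v)-f(x,y)\le\Gamma+\tfrac12\big(\|v-y_{\rm reg}\|_c^2-\|y-y_{\rm reg}\|_c^2-\|v-z\|_c^2\big).$$
Taking $v=y$ gives $0\le\Gamma-\frac12\|y-z\|_c^2$. Add the two inequalities and use $\Gamma\le r^2$.

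For the query count, let $\omega$ be the suboptimality of $y$ for $f(x,\cdot)-\frac12\|\cdot-y_{\rm reg}\|_c^2$. The display shows that $\omega\le\Gamma$. A step of length $\gamma$ gains at least $\gamma\Gamma-\gamma^2D^2/2$. So $\omega\le D^2/2$ after the first step, and each later step gains at least $\min\{\Gamma,D^2\}^2/(2D^2)\ge\omega^2/(2D^2)$. After $\mathcal O(D^2/r^2)$ steps we have $\omega\le r^2$. Each further step gains at least $r^4/(2D^2)$, so at most $2D^2/r^2$ steps remain. □

**Lemma 0.10** (Coordinate-wise weights)**.** *In $\ell_\infty$, with $T=\lceil D/r\rceil\ge3$, each stage of Algorithm 2 uses $\mathcal O(T^3)$ queries and satisfies (2) with $A\lesssim\log^2(dnT)$.*

*Proof.* Translate $o_\kappa$ to $0$. The projection step gives
$$2\langle h_t,x_t-u\rangle\le\|u-x_{t-1}\|_{b_t}^2-\|u-x_t\|_{b_t}^2-\|x_t-x_{t-1}\|_{b_t}^2.$$
The weights increase, so the first two terms sum over $t$ to at most $4r^2\|b_{T+1}\|_1$. The subtracted movement terms sum to $8r^2(\|b_{T+1}\|_1-1)$. Lemma 0.9 sums in the same way. Therefore
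$$\mathrm{Reg}_x(u)\le4r^2-2r^2\|b_{T+1}\|_1,\qquad \mathrm{Reg}_y(v)\le3Tr^2-\tfrac12D^2\|c_{T+1}\|_1.$$
Since $\|h_t-g_0\|_1\le3D$, we have $\mathrm{Reg}_x(\bar x)\ge-6TrD$. If $v$ maximizes $f(0,\cdot)$, smoothness gives $\mathrm{Reg}_y(v)\ge-TrD$. Hence no weight grows by more than a factor $CdnT^2$. Taking logarithms in the weight updates, for every coordinate $j$,
$$\sum_t(x_t-x_{t-1})_j^2\lesssim r^2\log(dnT),\qquad\sum_t(e_t)_j\lesssim D^2\log(dnT).$$
Also $(y_t-y_{t-1})^2\le2e_t+2e_{t-1}$. For vectors $a_t\in\mathbb R^m$, the sub-Gaussian maximal inequality states that $\mathbb E\|\sum\epsilon_ta_t\|_\infty^2\lesssim\log(2m)\max_j\sum_ta_{tj}^2$. It yields $R_x\lesssim r\log(dnT)$ and $R_y\lesssim D\log(dnT)$. Insert these bounds in (1). □

**Lemma 0.11** (Other norms)**.** *In the setting of Theorem 0.5, with $T=\lceil D/r\rceil\ge3$, inequality (2) can be achieved with $A\lesssim\log^2(2dn)$ using $\mathcal O(T^{3/(1+2/\bar q)})$ queries.*

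*Proof.* We use two published properties of $\ell_q$ and Schatten-$q$ norms. The first also applies to the primal norm.

- For a martingale $Z$ and numbers $|\alpha_i|\le1$, we have $\mathbb E\|\sum_{i\le m}\alpha_i(Z_i-Z_{i-1})\|^2\le\beta^2\,\mathbb E\|Z_m-Z_0\|^2$ with $\beta\lesssim\max\{q,q/(q-1)\}$ [18, Ch. 4], [19]. Passing to an equivalent norm when $q$ is near $1$ or $\infty$ gives $\beta\lesssim\log(2dn)$.
- The norm has Rademacher cotype $\bar q$ with an absolute constant [20]. With the first property, this gives $\mathbb E\sum_{i\le m}\|Z_i-Z_{i-1}\|^2\lesssim\beta^2m^{1-2/\bar q}D^2$ for martingales in $\mathcal Y$.

*An online rule.* Let $\mathcal K$ be compact and convex. Let $\Pi$ be a continuous convex function with $\mathbb E\,\Pi(Z_0,\dots,Z_m)\le B$ for every finitely valued martingale in $\mathcal K$. We claim that there are maps $z_i=z_i(h_1,\dots,h_i)\in\mathcal K$ such that
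$$\sum_i\langle h_i,v-z_i\rangle+\Pi(z)\le B\quad\text{for all }h_1,\dots,h_m\text{ and }v\in\mathcal K.\tag{3}$$
The set of all rules is convex and compact in the product topology, and the left side is continuous and convex in the rule. For any finitely supported law of $(h,v)$, the rule $z_i=\mathbb E[v\mid h_1,\dots,h_i]$ satisfies (3) in expectation. The minimax theorem gives a rule that works for any given finite set of pairs $(h,v)$. Compactness gives one that works for all pairs.

*The primal player* applies (3) on the ball of radius $r$ to the vectors $-h_t$ of Lemma 0.7, with $\Pi=9TR_x^2$. This gives $\mathrm{Reg}_x/T+9R_x^2\le36\beta^2r^2$.

*The dual player* uses one rule for $Tk$ steps, $k$ in each round, and sets $y_0=z_0$. Within round $t$, number the steps $i=1,\dots,k$, with $z_0$ now denoting the previous output of the rule. Put $\phi=f(x_t,\cdot)$ and $A_i=i(i+1)/2$. Step $i$ has three parts:

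1. Query at $u_i=(A_{i-1}w_{i-1}+iz_{i-1})/A_i$.
2. Feed $(i/A_k)\nabla\phi(u_i)$ to the rule and receive $z_i$.
3. Set $w_i=(A_{i-1}w_{i-1}+iz_i)/A_i$.

Finally set $y_t=w_k$. Concavity and smoothness give
$$A_i\phi(w_i)\ge A_{i-1}\phi(w_{i-1})+i\phi(v)-i\langle\nabla\phi(u_i),v-z_i\rangle-\|z_i-z_{i-1}\|^2.$$
So $\mathrm{Reg}_y(v)$ is at most the linear sum in (3) plus $2V/k^2$, where $V$ is the sum of all squared increments of $z$.

Take $\Pi=R_y^2/T+2V/k^2$. In $y_t$, the coefficient of each increment of $z$ lies in $[0,1]$ and is nondecreasing in $t$. Hence $\sum\epsilon_t(y_t-y_{t-1})$ combines the increments with coefficients in $[-1,1]$. The two properties and (3) give
$$\mathrm{Reg}_y/T+R_y^2/T^2\lesssim\beta^2D^2\big(T^{-2}+T^{-2/\bar q}k^{-1-2/\bar q}\big).$$
Choose $k=\lceil T^{(2-2/\bar q)/(1+2/\bar q)}\rceil$ and apply (1). □

We turn to the lower bound and reuse letters freely. Each unit of decrease will require passing $N\approx D/\varepsilon$ links, and each link is locked by $N^2$ dual coordinates, its keys. A plain sum of such locks is not smooth in $\ell_\infty$. We arrange that only logarithmically many locks are sharply curved at any point. We also split the links into groups, and slow clock variables switch on one group at a time.

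Let $N$ be a large integer and $G\ge1$ an integer. Put
$$k=N^2,\qquad\theta=N^{-5},\qquad P=\lceil200\log(NG)\rceil.$$
A number is *tiny* if its absolute value is less than $\theta^3$. Dots denote derivatives along a line.

Fix two nondecreasing $C^2$ functions:

- $\psi$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.
- $\sigma$ is odd, concave on $[0,\infty)$, the identity on $[-1,1]$, and constant on $[2,\infty)$.

Put $\sigma_a(u)=a\sigma(u/a)$, $\varphi=2+\sigma$ and $\zeta(u)=\min\{0,u-\sigma_{1/2}(u)\}$. Thus $\zeta$ is concave and nondecreasing, vanishes on $[-\frac12,\infty)$, and has slope $1$ on $(-\infty,-1]$.

**Lemma 0.12** (Soft maximum)**.** *For $0<\delta\le\frac12$ and a list $a$ of at most $e^P$ numbers, let*
$$\mu_\delta(a)=\min\{\rho\ge0:\ \|(a-(1-\delta)\rho)_+\|_P\le\delta\rho\}.$$
*This function is convex and monotone, and it lies between $\max a_+$ and $\max a_+/(1-\delta)$. Deleting entries that are at most $(1-\delta)\max\{0,\text{remaining entries}\}$ does not change it. Where $\mu_\delta>0$ it is $C^2$, with*
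$$|\dot\mu_\delta|\lesssim\|\dot a\|_\infty,\qquad\mu_\delta\ddot\mu_\delta\lesssim(P/\delta)\|\dot a\|_\infty^2.$$

*Proof.* The defining inequality is jointly convex in $(a,\rho)$, and the first claims follow by inspection. Where $\mu_\delta>0$, the inequality is an equality.

There the gradient $\pi$ of $\|(\cdot)_+\|_P$ is nonnegative, with $1\le\|\pi\|_1\le e$. The Hessian of $\|(\cdot)_+\|_P$ is at most $(P-1)\|\cdot\|_P^2/(\delta\mu_\delta)$. Differentiate the equality twice. In both derivatives the denominator is $\delta+(1-\delta)\|\pi\|_1\ge1$. □

**Definition 0.13** (One group)**.** The primal variables are a *clock* $s$ and *nodes* $x_{m,i}$, for $1\le m\le N$ and $0\le i\le N$. Write $a_m=x_{m,0}$, $b_m=x_{m,N}$, $b_0=1$ and $a_{N+1}=s$. Put
$$H=-\sum_{m=1}^{N+1}\psi(b_{m-1})\varphi(a_m)-\sum_{m=1}^N\zeta(a_m).$$
All partial derivatives of $H$ are nonpositive.

There are $N^2$ *links* $\nu=(m,i)$, $1\le m,i\le N$, ordered lexicographically. Link $\nu$ has tail $u_\nu=x_{m,i-1}$ and head $v_\nu=x_{m,i}$. Its dual variables are a *flow* $t_\nu\in[-2,2]$ and *keys* $z_{\nu1},\dots,z_{\nu k}\in[-10,10]$. Consider two lists, each taken over all $j\le k$ and both signs:

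- *Soft entries:* $-8(z_{\nu j}+\theta^2)$, and $2(\pm4t_\lambda-z_{\nu j}-2\theta^2)$ for all $\lambda>\nu$.
- *Hard entries:* $\pm(2-j/k)t_\nu-z_{\nu j}-3\theta^2$.

With $\delta=1/(4k)$, the *lock* $R_\nu$ is defined by
$$S_\nu=\mu_{1/2}(\text{soft entries}),\qquad R_\nu(t,z)=\mu_\delta(\text{hard entries},\,S_\nu).$$

For a free vector $R$, put
$$\chi_\nu=\psi\Big(\frac{|R_\nu|}\theta\Big)\psi\Big(\frac{|R_\nu|}{|t_\nu|}\Big)\psi\Big(\frac{R_\nu^2}{\sum_{\lambda\ge\nu}R_\lambda^2}\Big),\qquad\tilde v_\nu=v_\nu-\chi_\nu\,\sigma_{|R_\nu|}(v_\nu).$$
Here $\psi(\infty)=1$, and $\tilde v_\nu=v_\nu$ when $R_\nu=0$. Define
$$E(u,v,t)=(u-v)t-[\sigma_{N\theta}(u)-\sigma_{N\theta}(v)]\sigma_\theta(t)-4N\theta\,|t-\sigma_\theta(t)|,$$
$$W(t,R)=R^2+(9R-t-\theta)_+^2+(-9R-t-\theta)_+^2,$$
$$Q(x,s,t,R)=H+\sum_\nu\big[E(u_\nu,\tilde v_\nu,t_\nu)-C_0P\,W(t_\nu,R_\nu)\big].$$
The group function is $F(x,s,t,z)=Q(x,s,t,R(t,z))$, where $C_0$ is a large absolute constant.

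For nodes and flows we use the norm $\|x\|=\max_i\|x_{\cdot,i}\|_2$, whose dual is $\|\xi\|_*=\sum_i\|\xi_{\cdot,i}\|_2$.

**Lemma 0.14** (Concavity and smoothness)**.** *$F$ is $C^1$ and concave in $(t,z)$, and $Q$ is strictly decreasing in each $R_\nu\ge0$. Almost everywhere along each segment,*
$$|\ddot F|\lesssim P^3\big(\|\dot x\|^2+\dot s^2+N^2\|\dot t\|^2+N^2\|\dot z\|_\infty^2\big).$$

*Proof.* The second derivative of $|t-\sigma_\theta(t)|$ is $|\sigma_\theta''(t)|$, and the bracket in $E$ is at most $4N\theta$ in absolute value. Hence
$$-CN\le E_{tt}\le0,\quad|E_{uu}|,|E_{vv}|\lesssim1/N,\quad E_{uv}=0,\quad|E_{ut}|,|E_{vt}|\le1,\quad|E_v|\le|t|.$$

*The outer function.* Treat $R$ as a free variable, bounded by $C$ in each coordinate. Call $\nu$ *live* if
$$|R_\nu|\ge\theta/4,\qquad|R_\nu|\ge|t_\nu|/4,\qquad R_\nu^2\ge\tfrac14\textstyle\sum_{\lambda\ge\nu}R_\lambda^2.$$
The last sum shrinks by a factor $3/4$ or more at each live link, so $\mathcal O(P)$ links are live. At all other links, $\tilde v_\nu=v_\nu$ locally.

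At a live link, put $\omega^2=\dot v_\nu^2+\dot t_\nu^2+\|\dot R\|_2^2$. Each factor of $\chi_\nu$ has first derivative $\mathcal O(\omega/|R_\nu|)$ and second derivative $\mathcal O(\omega^2/R_\nu^2)$. So $\tilde v_\nu$ has first derivative $\mathcal O(\omega)$ and second derivative $\mathcal O(\omega^2/|R_\nu|)$. Since $|E_v|\le4|R_\nu|$, the second derivative of $E(u_\nu,\tilde v_\nu,t_\nu)$ is
$$E_{tt}\dot t_\nu^2+\mathcal O(\dot u_\nu^2+\omega^2).$$
We always have $\ddot W\ge2\dot R_\nu^2$. At a live link $9|R_\nu|-t_\nu-\theta>0$, so $\ddot W\gtrsim\dot R_\nu^2+\dot t_\nu^2$.

For large $C_0$, it follows that $Q$ is concave in $(t,R)$ and strongly concave in $R$. It is even in each $R_\nu$, hence strictly decreasing for $R_\nu\ge0$. The locks are convex, so $F$ is concave. The same estimates and evenness give
$$|\ddot Q|\lesssim P\big(\|\dot x\|^2+\dot s^2+N^2\|\dot t\|^2+\|\dot R\|_2^2\big),\qquad|\partial_{R_\nu}Q|\lesssim P|R_\nu|.\tag{4}$$

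*The locks.* Call $\nu$ *sharp* if $|t_\nu|>\theta^2$ and $|t_\nu|>2|t_\lambda|$ for all $\lambda>\nu$. There are $\mathcal O(P)$ sharp links. At any other link every hard entry is at most $S_\nu/2$. So $R_\nu=S_\nu$ there, and this persists locally if $R_\nu>0$.

Let $h=\max\{\|\dot t\|_\infty,\|\dot z\|_\infty\}$. The entry $S_\nu$ affects $R_\nu$ only when $S_\nu\ge R_\nu/2$. By Lemma 0.12, $R_\nu\ddot R_\nu\lesssim Pkh^2$ at sharp links and $R_\nu\ddot R_\nu\lesssim Ph^2$ elsewhere. Thus
$$\|\dot R\|_2^2\lesssim N^2h^2,\qquad\sum_\nu R_\nu\ddot R_\nu\lesssim P^2N^2h^2.$$
Combine these with (4) by the chain rule.

The second bound in (4) makes $\nabla F$ continuous where a lock vanishes. On a segment each convex lock vanishes on an interval, so there are only finitely many such transitions. □

**Lemma 0.15** (Zero-chain)**.** *Order the variables row by row in $m$, with each link in the order tail, flow, keys, head, and put $s$ last. On the region where all variables from position $\tau$ onward are tiny, $F$ depends only on the first $\tau$ variables.*

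*Proof.* We first remove the terms away from position $\tau$.

- A soft entry containing a tiny flow $t_\lambda$ is at most $-2(z_{\nu j}+\theta^2)$. It can be deleted in favor of the entry $-8(z_{\nu j}+\theta^2)$.
- A link whose flow, keys and head are tiny has $R_\nu=W=0$ and $E=(u_\nu-\sigma_{N\theta}(u_\nu))t_\nu$. This vanishes if the tail is also tiny.
- In $H$, the factor $\psi(b_{m-1})$ vanishes for tiny $b_{m-1}$, and $\zeta(a_m)$ vanishes for tiny $a_m$.

It remains to treat link $\nu$ when position $\tau$ is one of its keys, say $z_{\nu j}$. Soft entries with a later key index are negative. If $|t_\nu|\le\theta^2$, so are the hard ones. Otherwise let
$$\alpha=(2-j/k)|t_\nu|-z_{\nu j}-3\theta^2\le2|t_\nu|.$$
Later hard entries are at most $\alpha-|t_\nu|/(2k)\le(1-\delta)\alpha_+$ and can be deleted. So $R_\nu$ does not depend on later keys.

Finally consider the tiny head $v_\nu$. If $|t_\nu|\le\theta$, then $E$ does not depend on $\tilde v_\nu$, because $|\tilde v_\nu|\le|v_\nu|\le N\theta$. If $|t_\nu|>\theta$, then $R_\nu\ge\alpha\ge|t_\nu|/2$, and all later locks vanish. Hence $\chi_\nu=1$ and $\tilde v_\nu=0$. □

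**Lemma 0.16** (Maximizers of a group)**.** *Let each $t_{\cdot,i}$ range over a compact convex set lying between the centered Euclidean balls of radii $1/6$ and $2$. Let each key range over $[-10,10]$. At every maximizer of $F$ over this product set:*

*(a) $\|\nabla_xF\|_*\le CN$, $\ F\ge-CN$, and $\langle\nabla_xF,x\rangle\ge F-CN$.*

*(b) If $\|\nabla_xF\|_*\le1/100$, then $b_N\ge1/2$.*

*Proof.* Setting all keys to $10$ makes every lock zero, for every flow. By strict monotonicity, $R=0$ at each maximizer. Therefore $\nabla_xF=\xi+e$, where
$$\xi=\nabla_x\Big[H+\sum_\nu(u_\nu-v_\nu)t_\nu\Big],\qquad|e_{m,i}|\le4\theta,\qquad|e_{m,i}x_{m,i}|\lesssim N\theta^2.$$

(a) The gradient bound follows from this formula. The choice $t=0$, $z=10$ gives $F\ge H\ge-CN$.

Each term $\psi\varphi$ of $H$ is bounded, and so is the inner product of its gradient with $x$. The function $-\zeta$ is convex and vanishes at $0$. Hence $\langle\nabla_xH,x\rangle\ge H-CN$. Since $E\le(u-v)t+8N\theta^2$ and $W\ge0$, the last claim follows.

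(b) We have $\|\xi\|_*\le1/50$. The flows cancel in the sum $\sum_i\xi_{\cdot,i}=\nabla_aH+\nabla_bH$, where $a=(a_1,\dots,a_N)$ and $b=(b_1,\dots,b_N)$. Both vectors on the right are nonpositive, so $\|\nabla_aH\|_2\le1/50$.

Next, $t_{\cdot,i}=\sum_{j<i}\xi_{\cdot,j}-\nabla_aH$ has norm at most $1/25$. So $t$ is an interior maximizer of $Q(x,s,\cdot,0)$. As $W(t,0)$ is nonincreasing in $t$,
$$0=\partial_{t_\nu}Q\ge E_t\ge u_\nu-v_\nu-4N\theta.$$
Summing along a row gives $b_m\ge a_m-4N^2\theta$.

If $b_{m-1}\ge1/2$ and $a_m\le1$, then $|\partial_{a_m}H|=\varphi'(a_m)+\zeta'(a_m)\ge1$, which is impossible. So $b_{m-1}\ge1/2$ implies $a_m>1$ and $b_m\ge1/2$. Induct from $b_0=1$. □

**Definition 0.17** (The hard instance)**.** Take $G$ groups, with variables $(x^g,s_g,t^g,z^g)$ for $g=1,\dots,G$. The actual variables of the problem consist of blocks of length $d_0=(NG)^{100}$:

- primal blocks $X=(X_0,\dots,X_N)$ and $V$;
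- dual blocks $y_i$ for $1\le i\le N$, and $y_{\nu j}$ for each link and key index, with $\mathcal Y=[-N,N]^n$.

Every scalar group variable has its own independent uniform vector $U\in\{\pm1\}^{d_0}$. Writing $[B]=\langle U,B\rangle/d_0$ with that vector, set
$$x^g_{m,i}=[\sigma_{3\varrho_1}(X_i)],\quad s_g=[\sigma_{3\varrho_2}(V)],\quad t^g_{m,i}=\frac{[y_i]}N,\quad z^g_{\nu j}=\frac{10[y_{\nu j}]}N.$$
Here $\varrho_1=C_1N$, $L=C_2PN$ and $\varrho_2=C_3GL$, where the absolute constants are chosen large in this order. Put
$$w_g(s)=\Big[1-\psi\Big(4\sum_{h<g}\Big(1-\frac{s_h}L\Big)_+^2+\frac{4(s_g-2)_+^2}{L^2}\Big)\Big]^P,\qquad Z(u)=\int_0^u\psi(v)\psi(L+1-v)\,dv,$$
$$f=\sum_gw_g(s)F(x^g,s_g,t^g,z^g)-\sum_g[\zeta(s_g)+Z(s_g)]+(\|X\|_P-\varrho_1)_+^2+(\|V\|_P-\varrho_2)_+^2.$$
The closed supports of the $w_g$ are disjoint. Indeed, $w_g>0$ forces $s_g<0.4L$, and $s_h>0.6L$ for $h<g$.

Consider the families $(U_m)$ attached to some $x^g_{\cdot,i}$, to some $t^g_{\cdot,i}$, or to $s$. Call the draw *regular* if each such family satisfies
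$$\tfrac16\|\alpha\|_2\le\frac1{d_0}\Big\|\sum_m\alpha_mU_m\Big\|_1\le2\|\alpha\|_2\quad\text{for all }\alpha.\tag{5}$$

**Lemma 0.18** (No early stationary point)**.** *The draw is regular with probability at least $0.95$. For a regular draw:*

*(a) $f$ satisfies Assumption 0.1 in $\ell_\infty$, with $\ell\lesssim P^3$, $D=2N$ and $\Delta\lesssim GPN$.*

*(b) At every point with $s_G<1/2$, each subgradient of $\Phi$ has $\ell_1$ norm greater than $\varepsilon_0=10^{-4}$.*

*Proof.* By Chebyshev's inequality and a union bound, with probability at least $0.95$ all empirical mixed moments of orders $2$ and $4$ in all families are within $(NG)^{-5}$ of their means. For a unit vector $\alpha$, the entries of $\sum\alpha_mU_m$ then have second moment in $[\frac12,2]$ and fourth moment at most $4$. Hölder's inequality gives (5).

By duality, (5) gives $\|x^g\|\le2\|\sigma_{3\varrho_1}(X)\|_\infty$. It also shows that $(t^g,z^g)$ ranges over a product set as in Lemma 0.16.

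(a) Concavity follows from Lemma 0.14 and $w_g\ge0$.

We always have $\|x^g\|\lesssim N$. At $(x,t,z)=0$, both $F$ and its gradient are bounded, uniformly in $s$. So Lemma 0.14 bounds $|F|$ by $CP^3N^2$, and bounds its gradient, in the dual of the norm used there, by $CP^3N$. The first two derivatives of $w_g$ are $\mathcal O(1/N)$ and $\mathcal O(1/N^2)$ with respect to $\|\dot s\|_2$. Only one group is active at a time, so the first two sums in $f$ are $\mathcal O(P^3)$-smooth before the maps $\sigma_{3\varrho_i}$ are applied.

These maps add curvature $\mathcal O\big(P^3N/\varrho_1+(P^3N+\sqrt G)/\varrho_2\big)=\mathcal O(P^3)$. The last two terms of $f$ are $\mathcal O(P)$-smooth. Bounds on second derivatives along lines give Lipschitz gradients by mollification and polarization.

Finally, $\Phi(0)\le0$ and $\Phi\ge-CN-G(L+1)$.

(b) Suppose not. By Lemma 0.6, the primal gradient of $f$ has norm at most $\varepsilon_0$ at some maximizer $y$. Let $g$ be the active group and $w=w_g$. If there is none, set $w=0$ and omit the terms involving $F$. If $w>0$, Lemma 0.16 applies to group $g$.

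*The barriers.* Let $(B,\varrho)$ be $(X,\varrho_1)$ or $(V,\varrho_2)$. The gradient in $B$ is $\xi+\beta\nabla\|B\|_P$, where $\beta=2(\|B\|_P-\varrho)_+$. Suppose that
$$\|\xi\|_1\le\varrho,\qquad\text{and}\qquad\langle\xi,B\rangle\ge-\varepsilon_0\varrho\ \text{ if }\|B\|_\infty\le2\varrho.\tag{6}$$
Recall that $1\le\|\nabla\|B\|_P\|_1\le e$. Thus $\beta\le\varrho+\varepsilon_0$, so $\|B\|_P\le2\varrho$, and $\sigma_{3\varrho}$ acts locally as the identity. Taking the inner product of the gradient with $B$ gives $\beta\le2\varepsilon_0$. Hence $\|\xi\|_1\le7\varepsilon_0$.

*The block $X$.* Lemma 0.16(a) gives (6) for large $C_1$. By (5), $w\|\nabla_xF\|_*\le42\varepsilon_0$. Since $\|x^g\|\lesssim N$, Lemma 0.16(a) now gives $w|F|\lesssim N$ and $|F|\lesssim N^2$. For large $C_2$,
$$\|F\nabla w\|_2\le\frac{CP}L\,w^{1-1/P}|F|=\frac{CP}L\,(w|F|)^{1-1/P}|F|^{1/P}\le\varepsilon_0.$$

*The block $V$.* Without the barrier, the gradient in $s$ is $F\nabla w-\gamma$, where
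$$\gamma_h=\zeta'(s_h)+Z'(s_h)+\mathbf 1_{h=g}\,w\,\psi(b_N^g)\varphi'(s_g)\in[0,3].$$
We have $\gamma_h=0$ for $s_h\ge L+1$, and $\partial_hw=0$ unless $0\le s_h\le L$. So this gradient has Euclidean norm $\mathcal O(\sqrt G)$, and its inner product with $s$ is at least $-CGL$. Thus (6) holds for large $C_3$, and $\|\gamma\|_2\le43\varepsilon_0$.

Now $\zeta'+Z'\ge1$ on $(-\infty,-1]\cup[\frac12,L]$. So every clock lies in $(-1,\frac12)$ or exceeds $L$. Consider the first clock below $\frac12$, which exists because $s_G<\frac12$. Its group has weight $1$, so it is the active group $g$. Lemma 0.16(b) gives $b_N^g\ge\frac12$. Then $\gamma_g\ge\varphi'(s_g)=1$, a contradiction. □

*Proof of Theorems 0.4(a) and 0.5.* Take $A=C\Lambda^2$ with $C$ large. Choose $r$ and $K$ as in Lemma 0.8, and $T=\lceil D/r\rceil$. Lemma 0.10 or Lemma 0.11 supplies (2). We have $K\lesssim A\Delta/\varepsilon^2$ and $T\lesssim AD/\varepsilon$. Multiply $K$ by the cost of a stage, and restore $\ell$. □

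*Proof of Theorem 0.4(b).* List the group variables group by group, each group in the order of Lemma 0.15. The list has length $M>GN^4$ and ends with $s_G$. Let $f^{(\tau)}$ be $f$ with all variables after position $\tau$ replaced by zero.

If $s_g,\dots,s_G$ are tiny, then $w_h=0$ for $h>g$. In that case no weight depends on these clocks, and their terms $\zeta+Z$ vanish. With Lemma 0.15, this shows that $f=f^{(\tau)}$ near every point at which the variables from position $\tau$ onward are tiny.

*One variable per query.* Fix an algorithm that makes fewer than $M$ queries, and count its output as one more query. Consider an auxiliary run in which query $\tau$ is answered by $f^{(\tau)}$. Then query $\tau$ depends only on the seed and the first $\tau-1$ sign vectors.

Given these, each remaining variable is an average of $d_0$ independent centered terms bounded by $6\varrho_2$. By Hoeffding's inequality, the probability that some such variable at some query is not tiny is at most
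$$2M^2\exp\big(-d_0\theta^6/(72\varrho_2^2)\big)\le0.05.$$
Outside this event, the auxiliary run coincides with the run on $f$, and $s_G$ is tiny at the output.

For a regular draw, we then have $s_G<1/2$ throughout the $\ell_\infty$ ball of radius $0.1$ around the output. By Lemma 0.18, no point of that ball has a subgradient of norm at most $\varepsilon_0$. Averaging over the draw, some fixed regular $f$ has this property with probability at least $0.9$ over the seed.

*Scaling.* Let $\ell_0=C\log^3(1/\varepsilon)$ and $\lambda=\ell_0\varepsilon/(\ell\varepsilon_0)$. Use the function $(\ell\lambda^2/\ell_0)f(\cdot/\lambda)$ with dual set $\lambda\mathcal Y$, and take
$$N=\Big\lfloor\frac D{2\lambda}\Big\rfloor,\qquad G=\Big\lfloor\frac{c\,\ell\Delta}{\varepsilon^2N\log^4(1/\varepsilon)}\Big\rfloor.$$
For small $\varepsilon$, both integers are large and $P=\Theta(\log(1/\varepsilon))$. For large $C$ and then small $c$, Assumption 0.1 holds with the prescribed $\ell,D,\Delta$.

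The threshold $\varepsilon_0$ becomes $\varepsilon$, and $\varepsilon/\ell\le0.1\lambda$. The dimensions are polynomial in $1/\varepsilon$. Every algorithm fails with probability at least $0.9$ on some instance if its budget is at most
$$GN^4=(GN)N^3\gtrsim\frac{\ell^4D^3\Delta}{\varepsilon^5\log^{13}(1/\varepsilon)}.$$

*Spectral norms.* Apply $f$ to the diagonals of two square matrices. Taking the diagonal is a contraction from the spectral norm to $\ell_\infty$, and it maps a spectral ball onto the cube. The gradients are diagonal matrices, whose nuclear norms are the $\ell_1$ norms above. So Assumption 0.1 is preserved, and any algorithm for the matrix problem would solve the vector problem with the same number of queries. □
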